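# A Short Proof of a Corrected Form of Takeuchi's Minimax Prediction Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Y_k=f(x_k)+U_k$, $k=1,\dots,n$, where the errors are uncorrelated with mean $0$ and variance $\sigma^2$. Takeuchi (1968) asserted that least squares with triangular weights gives the minimax linear predictor of $f(x_0)$ when

(a) $f$ has Lipschitz constant at most $c\sigma$, or

(b) $x_k=k$, $x_0=0$ and $|\Delta^{h+1}f|\le c\sigma$.

We give a short proof of (a). Assertion (b), his main theorem, is false as stated: it has counterexamples for every $h\ge1$. We prove the following corrected form for all $h\ge0$, $n\ge h+1$ and $c>0$. His predictor is minimax among all linear predictors if and only if at most $h+1$ explicit inequalities hold. It is always the unique minimax predictor among least squares fits of degree $h$ with nonnegative weights.

## §0. Introduction.

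A forecaster who extrapolates a polynomial trend must decide how much of the past to use. Old observations reduce the variance, but they add bias unless the trend is exactly a polynomial. Takeuchi [11] treated this as a minimax problem and arrived at weights that decrease linearly to zero. His Theorem 1 concerns case (a). His main result, Theorem 2, concerns case (b), where a polynomial of degree $h$ is fitted with weights $(\alpha-k)_+=\max(\alpha-k,0)$.

**That main result cannot be proved as stated, because it is false.** For $h=1$, $n=8$, $\sigma=1$ and $c^2=2/63$, his predictor has maximum mean square error $7/5$, while another linear predictor has $7/5-9/66500$. The calculation, given in §3, can be checked by hand.

We therefore prove his assertion in every case in which it is true, and show that it fails in all others (Theorem 2(i)). We also prove it for all parameter values when the competitors are weighted least squares fits of the same degree (Theorem 2(ii)). Case (a) is proved in full in §1.

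The proof uses three elementary devices.

- One completion of a square replaces the Lagrangian analysis in both cases.
- The product lemma behind Descartes' rule of signs replaces steps (1)–(3) of [11, §2].
- The equation for $\alpha$ is written as a minimum of increasing functions, which replaces the monotonicity argument in step (4) there.

No result of [11], and no minimax or duality theorem, is used.

These devices are not new in themselves. Certifying a linear estimator by a least favourable function proportional to its coefficients is the principle of Ibragimov and Khas'minskii [7] and Donoho [4]; see also Sacks and Ylvisaker [9]. The product lemma is usually attributed to Segner. The third device is the classical extremal property of orthogonal polynomials. The bias formula in our step (1), and the conclusion of our step (2) for triangular weights, are Takeuchi's. Related sign properties under derivative bounds appear in Armstrong and Kolesár [1] and Dodin [3].

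Later work makes both parts of the correction plausible. In the white noise analogue of (b) with $h=1$, Gao [5], building on Zhao [12], found that the minimax kernel is a spline with infinitely many knots. Imbens and Wager [8] compute finite sample minimax weights numerically. On the other hand, triangular weights are asymptotically best for local polynomial fitting at an endpoint, as shown by Sidorenko and Riedel [10] and, for every degree, by Cheng, Fan and Marron [2]. Theorem 2(ii) is an exact finite sample counterpart of this. Its proof borrows from Granovsky and Müller [6] and from [10] the idea of varying a kernel without adding sign changes. We know of no earlier correction of Takeuchi's theorem.

## §1. The Predictor under a First Order Condition.

Throughout, $c>0$, and we rescale so that $\sigma=1$. In both cases the assumption on $f$ has the form $N(f)\le c$ for a seminorm $N$. For the predictor $\sum a_kY_k$ put

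$$L_af=f(x_0)-\sum_{k=1}^n a_kf(x_k),\qquad M(a)=\sup_{N(f)\le1}|L_af|.$$

Its maximum mean square error is

$$R(a)=c^2M(a)^2+|a|^2,\qquad |a|^2=\sum a_k^2 .$$

**Lemma.** *Let $M=M(a)$ be finite and put $\mu=c^2M$. Suppose that a function $g$ satisfies*

$$g(x_k)=a_k\quad(k=1,\dots,n),\qquad L_ag=\mu M. \tag{1.1}$$

*Then $R(a)=g(x_0)$, and whenever $M'=M(a')$ is finite,*

$$R(a')-R(a)=|a'-a|^2+c^2(M'-M)^2+2(\mu M'-L_{a'}g). \tag{1.2}$$

*In particular, if $N(g)\le\mu$, then $a$ is the unique minimizer of $R$.*

*Proof.* We have $g(x_0)=L_ag+|a|^2=R(a)$, and so $L_{a'}g=R(a)-\sum a_ka'_k$. Substituting this into the right side of (1.2) and expanding the squares gives the left side. If $N(g)\le\mu$, then $L_{a'}g\le\mu M'$, so $R(a')\ge R(a)+|a'-a|^2$. Q.E.D.

**Assumption 1.** The points $x_0,\dots,x_n$ are arbitrary, and $N(f)\le c$, where $N(f)$ is the Lipschitz constant of $f$.

Put $\delta_k=|x_k-x_0|$. Takeuchi's equations are

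$$a_k=(\lambda-\mu\delta_k)_+,\qquad \sum a_k=1,\qquad \mu=c^2\sum\delta_ka_k. \tag{1.3}$$

They have a solution. If all $\delta_k$ vanish, take $\lambda=1/n$ and $\mu=0$. Otherwise choose $\alpha>0$ with $\sum\delta_k(\alpha-\delta_k)_+=c^{-2}$, by continuity, and take $\mu=1/\sum(\alpha-\delta_k)_+$ and $\lambda=\mu\alpha$.

For any solution,

$$|L_af|=\Big|\sum a_k\big(f(x_0)-f(x_k)\big)\Big|\le N(f)\sum a_k\delta_k,$$

with equality for $f(x)=|x-x_0|$. Hence $M(a)=\sum a_k\delta_k$ and $\mu=c^2M(a)$. The function $g(x)=(\lambda-\mu|x-x_0|)_+$ satisfies $g(x_k)=a_k$, $N(g)\le\mu$ and $L_ag=\sum a_k(\lambda-a_k)=\mu M(a)$. The Lemma now gives the following.

**Theorem 1 (Takeuchi).** *Under Assumption 1, the system (1.3) has a unique solution, and it gives the unique minimax linear predictor. The minimax risk is*

$$\lambda=\frac{1+c^2\sum\delta_k^2}{m\,\big(1+c^2\sum(\delta_k-\bar\delta)^2\big)},$$

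*where the sums and the mean $\bar\delta$ are taken over the $m$ indices with $a_k>0$.*

The formula for $\lambda=g(x_0)$ follows by eliminating $\mu$ from the last two equations of (1.3). Over these indices they read $m\lambda-\mu\sum\delta_k=1$ and $\mu(1+c^2\sum\delta_k^2)=c^2\lambda\sum\delta_k$.

## §2. The Predictor under Conditions of Higher Order.

Let $x_k=k$, $x_0=0$, $r=h+1$ and $n\ge r$. To avoid signs we use $Df(x)=f(x)-f(x+1)$, so that $D=-\Delta$.

**Assumption 2.** $N(f)=\max_{0\le j\le n-r}|D^rf(j)|\le c$.

Imposing the bound at all integers would give the same problem, since $f(0),\dots,f(n)$ can be continued with all other $r$th differences zero.

Let $\Pi$ be the space of polynomials of degree at most $h$. Put $p(x)=(-x)^r/r!$, so that $D^rp=1$.

**Definition.** A vector $a$ is *exact* if $L_aq=0$ for all $q\in\Pi$. We write $\mathcal A$ for the set of exact vectors with at most $h$ sign changes, zeros being ignored.

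A vector that is not exact has infinite risk, because $N$ vanishes on $\Pi$. We need three facts about exact vectors.

**(1)** *If $a$ is exact, there are numbers $b_0=1,b_1,\dots,b_{n-r}$ such that*

$$1-\sum a_kz^k=(1-z)^r\sum b_jz^j,\qquad L_af=\sum b_jD^rf(j),\qquad M(a)=\sum|b_j|. \tag{2.1}$$

*Proof.* Exactness for $q(x)=x(x-1)\cdots(x-i+1)$, $0\le i\le h$, says that $1-\sum a_kz^k$ has a zero of order at least $r$ at $z=1$. This is the first formula. Replacing $z$ by the shift operator gives the second. The third follows because the values $D^rf(j)$ can be prescribed freely. Q.E.D.

**(2)** *If $a\in\mathcal A$, then all $b_j\ge0$, so that $M(a)=\sum b_j=L_ap$. Moreover $a$ has at least $r$ nonzero terms, and the last has sign $(-1)^h$.*

*Proof.* Multiplying a nonzero polynomial $\sum v_jz^j$ by $1-z$ adds at least one sign change to its coefficients. Indeed, let $v_{j_0},\dots,v_{j_s}$ alternate in sign, with $j_0<\dots<j_s$. The coefficients of the product split into $s+2$ consecutive blocks with sums

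$$v_{j_0},\quad v_{j_1}-v_{j_0},\quad\dots,\quad v_{j_s}-v_{j_{s-1}},\quad -v_{j_s},$$

and these sums alternate in sign.

The sequence $1,-a_1,\dots,-a_n$ has at most $r$ sign changes. By (2.1) it therefore has exactly $r$, and $(b_j)$ has none. Since $b_0=1$, all $b_j\ge0$. Comparing leading coefficients in (2.1) gives the sign of the last nonzero $a_k$. Q.E.D.

Now take weights $w_k\ge0$, at least $r$ of them positive. There is a unique $\psi\in\Pi$ with

$$\sum w_k\psi(k)q(k)=q(0)\qquad(q\in\Pi). \tag{2.2}$$

By the normal equations, the weighted least squares polynomial of degree $h$ has the value $\sum w_k\psi(k)Y_k$ at $0$. The coefficients $a_k=w_k\psi(k)$ are exact and change sign at most $h$ times. Thus every such fit lies in $\mathcal A$.

For the triangular weights $w_k=(\alpha-k)_+$, $\alpha>r$, put

$$P(x)=(\alpha-x)\psi(x),\qquad g(x)=(\alpha-x)_+\psi(x),\qquad \mu=D^rP .$$

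Here $\mu$ is a constant, because $P$ has degree at most $r$.

**(3)** *There is exactly one $\alpha>r$ for which $\mu=c^2M(a)$. It is the solution of*

$$\ell(\alpha):=\min_{\pi}\sum_{k=1}^n k\,(\alpha-k)_+\,\pi(k)^2=\frac{(r!)^2}{c^2}, \tag{2.3}$$

*where $\pi$ runs over the monic polynomials of degree $h$.*

*Proof.* By (1), (2) and $L_a\psi=0$,

$$\mu M(a)=L_aP=-L_a(x\psi)=\sum kw_k\psi(k)^2>0. \tag{2.4}$$

So $\mu>0$, and $\psi$ has degree $h$ and leading coefficient $\pm\mu/r!$. Taking $q(0)=0$ in (2.2) shows that $\psi$ is orthogonal to all polynomials of lower degree for the weights $kw_k$. Its monic multiple therefore attains the minimum in (2.3). Now (2.4) gives $\ell(\alpha)=(r!)^2M(a)/\mu$, so the two equations for $\alpha$ are equivalent.

The function $\ell$ is continuous, because $\psi$ depends continuously on $\alpha$. It is strictly increasing, because each sum in (2.3) is and the minimum is attained. The choice $\pi=(x-1)\cdots(x-h)$ shows that $\ell\to0$ as $\alpha\downarrow r$. Finally,

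$$\ell(\alpha)\ge(\alpha-r)\min_\pi\sum_{k=1}^r\pi(k)^2\longrightarrow\infty\qquad(\alpha\to\infty),$$

since no $\pi$ vanishes at $r$ points. Q.E.D.

The fit with this $\alpha$ is *Takeuchi's predictor*.

**Theorem 2.** *Let $h\ge0$, $n\ge r=h+1$ and $c>0$. Under Assumption 2, Takeuchi's predictor $a$ has risk $R(a)=\alpha\psi(0)$, and the following hold.*

*(i) It is minimax among all linear predictors if and only if*

$$|D^rg(j)|\le\mu\quad\text{for all integers } j \text{ with } \alpha-r<j<\alpha,\ \ j\le n-r. \tag{2.5}$$

*In that case it is the only minimax linear predictor. Condition (2.5) holds in particular if $h=0$ or $\alpha\ge n$.*

*(ii) It is always the unique minimizer of $R$ on $\mathcal A$, and hence among least squares fits of degree $h$ with nonnegative weights.*

*Proof.* We have $g(k)=a_k$, and $L_ag=L_aP=\mu M(a)$ by (2.4). So the Lemma applies and gives $R(a)=g(0)$.

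(i) The difference $D^rg(j)$ equals $\mu$ for $j\le\alpha-r$ and $0$ for $j\ge\alpha$. Thus (2.5) says that $N(g)\le\mu$, and the Lemma gives sufficiency and uniqueness. The condition is empty if $\alpha\ge n$. It holds if $h=0$, since then $g=\mu(\alpha-x)_+$.

Conversely, suppose that (2.5) fails at $j$. Since $j\ge1$, the formula $L_{a'}f=L_af+tD^rf(j)$ defines a predictor $a'$. Give $t$ the sign of $D^rg(j)$. We have $|M(a')-M(a)|\le|t|$, so (1.2) yields

$$R(a')-R(a)\le2|t|\,\big(\mu-|D^rg(j)|\big)+O(t^2).$$

This is negative for small $t\ne0$.

(ii) The set $\mathcal A$ is closed, and on it $R(e)=c^2(L_ep)^2+|e|^2$ by (2). Hence a minimizer exists. Let $e$ be any minimizer, let $S$ be its support, and put $\nu=c^2M(e)>0$.

Call $v$ *balanced* if $\sum v_kq(k)=0$ for all $q\in\Pi$. If $v$ is balanced and $e+tv\in\mathcal A$ for small $t>0$, differentiation at $t=0$ gives

$$\sum v_k\big(e_k-\nu p(k)\big)\ge0. \tag{2.6}$$

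This applies to both $v$ and $-v$ whenever $v$ is balanced and supported on $S$. Hence $e_k=Q(k)$ on $S$ for some $Q\in\nu p+\Pi$. By (2), $Q(\max S)$ has sign $(-1)^h$, whereas the leading coefficient of $Q$ has sign $(-1)^{h+1}$. Therefore

$$Q(x)=(\beta-x)\chi(x),\qquad \chi\in\Pi,\quad \beta>\max S\ge r .$$

Let $i\notin S$ be an index with $i<\beta$. Since $|S|\ge r$, there is a balanced $v$ supported on $S\cup\{i\}$ with $v_i=Q(i)$. For small $t>0$, each nonzero $e_k+tv_k$ has the sign of $\chi(k)$, so $e+tv\in\mathcal A$. Then (2.6) reads

$$0\le\sum v_k\big(e_k-Q(k)\big)=-Q(i)^2 ,$$

and so $Q(i)=0$.

Thus $e_k=(\beta-k)_+\chi(k)$ for every $k$. Since $e$ is exact, uniqueness in (2.2) shows that it is the fit with weights $(\beta-k)_+$. Also $D^rQ=\nu=c^2M(e)$. By (3), $\beta=\alpha$ and $e=a$. Q.E.D.

*Remark.* If $\gamma_h$ is the leading coefficient of $\psi$, the equation $\mu=c^2M(a)$ reads $\sum\binom{k}{h+1}a_k=(h+1)!\,\gamma_h/c^2$. Step (4) of [11] prints $(-1)^h$ in place of $(h+1)!$, but the numerical formula [11, (3.2)] agrees with our constant, as Theorem 3 shows. No other choice of constant can rescue the original assertion. By (ii), when (2.5) fails, no fit of degree $h$ with nonnegative weights is minimax among linear predictors.

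## §3. Numerical Cases and Counterexamples.

Take $h=1$, $n\ge8$ and $c^2=2/63$. This is the entry $m=6$ in the tables of [11, §3]. The predictor has $P(x)=(7-x)(7-2x)/35$, and

$$a=\tfrac1{35}(30,15,4,-3,-6,-5,0,0,\dots),\qquad b=\tfrac1{35}(35,40,30,16,5,0,0,\dots).$$

Thus $M(a)=18/5$ and $\mu=4/35=c^2M(a)$. Also $|a|^2=173/175$, so $R(a)=7/5$, as tabulated there.

Add $t,-2t,t$ to $a_6,a_7,a_8$, where $t>0$. This changes $b_6$ from $0$ to $-t$ and leaves the other $b_j$ alone. By (2.1), the new risk is

$$\frac2{63}\Big(\frac{18}5+t\Big)^2+\frac{173}{175}-\frac27t+6t^2=\frac75-\frac2{35}t+\frac{380}{63}t^2 .$$

At $t=9/1900$ this equals $7/5-9/66500$. The gain is small, but it disproves minimaxity.

The argument in [11] fails where it treats the signs of the one-sided partial derivatives of the Lagrangian as sufficient for a minimum. For a nondifferentiable convex function they are not. For example, $2|s-t|-s-t+s^2+t^2$ increases from the origin along both axes, but decreases along $s=t>0$. Likewise, the improvement above moves three coefficients at once.

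We finally decide the cases of integer $\alpha$, which are those computed in [11, §3]. Theorem 2(i) already covers $\alpha\ge n$.

**Theorem 3.** *Under Assumption 2, let $m\ge h+1$, $n\ge m+2$ and*

$$c^2=K\Big/\binom{m+h+2}{2h+3},\qquad K=\binom{2h+2}{h}.$$

*Then $\alpha=m+1$. Takeuchi's predictor is minimax among all linear predictors if and only if $h=0$, or $m=h+1$, or $(h,m)$ is one of $(1,3)$, $(1,4)$, $(1,5)$, $(2,4)$.*

*Proof.* Consider the fit with $w_k=(m+1-k)_+$. We compute it by the Rodrigues formula for Hahn polynomials, which we derive in the form needed.

The polynomial $u(x)=\binom xr\binom{m+r-x}{r}$ vanishes at $0,\dots,h$ and at $m+1,\dots,m+r$. Hence $\Delta^hu$, which has degree $h+2$, vanishes at $0$ and $m+1$. The same zeros remove the boundary terms when we sum by parts $h$ times. So for $q\in\Pi$, where $\Delta^hq$ is constant,

$$\sum_{k=1}^m q(k)\Delta^hu(k)=(-1)^h(\Delta^hq)\sum_{k=r}^m u(k)=(-1)^h(\Delta^hq)\binom{m+r+1}{2r+1}. \tag{3.1}$$

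The last step is Vandermonde's convolution.

It follows that $\Delta^hu(x)/\big(x(m+1-x)\big)$ has degree $h$ and is orthogonal to all lower degrees for the weights $kw_k$. The same is true of $\psi$, by the proof of (3). Therefore $xP(x)=rC\,\Delta^hu(x)$ for a constant $C\ne0$, and we obtain

$$\mu=CK,\qquad M(a)=C\binom{m+r+1}{2r+1},\qquad (-1)^rP(m+2)=C\binom{m+r+1}{h}.$$

The first formula comes from the leading coefficient. The second comes from $M(a)=L_ap$ and (3.1) with $q=x^h$. The third comes from $\Delta^hu(m+2)=u(m+r+1)$. The first two give $\mu=c^2M(a)$, so $\alpha=m+1$ by (3).

The case $h=0$ is in Theorem 2, so let $h\ge1$. Condition (2.5) concerns $m+2-r\le j\le m$. At the first of these indices,

$$D^rg(m+2-r)=\mu-(-1)^rP(m+2)=\mu(1-T),\qquad T=\frac1K\binom{m+h+2}{h}.$$

So (2.5) fails if $T>2$. Note that $T$ increases with $m$.

- If $m=h+1$, then (2.1) forces $a_k=(-1)^{k-1}\binom rk$. So $M(a)=1$ and $\mu=K$. For $1\le j\le r$ we have $|D^rg(j)|=\sum_i\binom ri\binom r{i+j}=\binom{2r}{r-j}\le K$, and (2.5) holds.
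- If $h=1$, there is only one index to test, and $T=(m+3)/4$. So (2.5) holds exactly when $m\le5$.
- If $h=2$, then $T=(m+3)(m+4)/30$, which exceeds $2$ for $m\ge5$. For $m=4$ we have $a=(12,-6,-4,3,0,\dots)/5$ and $\mu=3$. Here $|D^3g(3)|=13/5$ and $|D^3g(4)|=3/5$, so (2.5) holds.
- If $h\ge3$ and $m\ge h+2$, then $T\ge\dfrac{(2h+3)(2h+4)}{(h+3)(h+4)}>2$, so (2.5) fails.

These cases are exhaustive. Q.E.D.
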